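# The Price of an Unknown Normalizing Function in Quickest Change Detection for Markov Transition Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating the conditional score $\nabla_y\log p(y|x)$ recovers a Markov kernel up to a normalizing function of $x$. We ask how much detection delay it costs never to compute this function. We consider procedures that evaluate the unnormalized model and its derivatives only at pairs of observed states, and whose false alarm rate is at most $1/\gamma$ for every model. We determine their optimal first-order delay as a function of the change time. For an early change it is $\log\gamma/(K-I)$, where $K$ is the Kullback–Leibler rate and $I$ is the Donsker–Varadhan rate of the post-change stationary law under the pre-change kernel. For a change much later than $\log\gamma$ it is $\log\gamma/K$, as if both kernels were known. One procedure attains these limits and all intermediate ones. It needs no post-change model, no simulation and no mixing constants.

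## I. Introduction

Many monitoring tasks, from fault detection to the segmentation of recorded motion, ask when the dynamics of a system have changed. Quickest change detection judges a procedure by its delay at a false alarm rate $1/\gamma$. If the transition density of a Markov chain switches from a known $p$ to a known $q$, the CUSUM rule [1] has delay about $\log\gamma/K$, where $K$ is the Kullback–Leibler rate. This is optimal to first order [2].

Score-based procedures were designed for models whose likelihood cannot be evaluated [3]. Chen, Banerjee and Tarokh [4] extended them to Markov chains, using conditional scores and a truncated difference of Hyvärinen scores. Their statistic needs the model only at the data. Their false alarm bound, however, depends on Doeblin constants $(l,\lambda)$, for which their experiments use a heuristic substitute. To first order, their bounds certify no delay smaller than $(l+1)^2\lambda^{-2}\log\gamma$, however large the change.

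Other work approaches the Kullback–Leibler limit in two ways. The first uses synthetic points, through thermodynamic integration [5], Markov chain Monte Carlo [6] or added noise [7], and was developed for independent data. The second learns the pre-change law from the stream and attains the limit for late changes in independent data [8], [9]. Two-state chains are also treated in [9], and sequential tests for finite chains in [10]. For continuous states, the kernel method of [11] relies on uniform ergodicity, as [4] does.

In the Markov problem the missing normalizer is a function of the state, so a single calibration constant cannot absorb it. We ask what can be guaranteed if the model is evaluated only at observed states and nothing is calibrated.

The product of the normalizers along a path does not change when the interior of the path is permuted. We may therefore compare the observed order of the states with their other orders. We show that the unordered states carry exactly the Donsker–Varadhan rate, that the order carries the rest of $K$, and that only the second part can be used.

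Our contributions are as follows.

- A stopping rule with false alarm rate at most $1/\gamma$ for every kernel and initial law, with no ergodicity assumption (Theorem V.3).
- Its delay at every scale of the change time, for an unknown post-change kernel on $\mathbb R^d$ (Theorem VI.2).
- A matching lower bound for all procedures with the same guarantee, including those that also use conditional scores, Hyvärinen scores and the post-change kernel (Theorems VII.2 and VII.3).
- The asymptotic likelihood ratio of a shuffled trajectory (Corollary VI.3).

The closest precedent is the conditional likelihood of Sukeda and Sei [12], which builds on [13] and uses the same cancellation for parameter estimation. Vovk [14] tests the order of a sample against Markov alternatives when the null is exchangeable. Entropic limits of sums over permutations appear in [15], [16]. To our knowledge, the delay formula, the procedure attaining it and the converse are new.

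Sections II and III define the information rates and the detection problem. Section IV gives the procedure. Sections V and VI analyze its false alarms and delay, and Section VII proves the converse. Section VIII treats Gaussian kernels.

## II. Conditional Potentials and Information Rates

### A. Potentials and Assumptions

Let $\mathcal U$ be the set of continuous functions $u:\mathbb R^d\times\mathbb R^d\to\mathbb R$ that are twice continuously differentiable in the second argument and satisfy $Z_u(x)\triangleq\int e^{u(x,y)}dy<\infty$ for all $x$. We call $u$ a *potential* for the kernel
$$p_u(y|x)\triangleq e^{u(x,y)}/Z_u(x).$$
Its conditional score is $\psi=\nabla_yu$. A score model parametrized as a gradient supplies $u$ directly. Otherwise $u(x,y)=\int_0^1y^\top\psi(sy,x)\,ds$ is a potential for the same kernel. The function $Z_u$, in contrast, requires a $d$-dimensional integral at each state.

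We write $D$ for relative entropy, $P$ and $Q$ for the kernels with densities $p$ and $q$, and $\mu\otimes P$ for $\mu(dx)p(y|x)dy$. A measure and its density share a symbol. If $q$ has stationary law $\pi_q$, put
$$K(q\|p)\triangleq\int D\big(q(\cdot|x)\,\|\,p(\cdot|x)\big)\,\pi_q(dx).$$

**Assumption II.1.** The pre-change density is $p=p_u$ for some $u\in\mathcal U$, and $\log p$ is continuous. The post-change density $q$ is positive. They have stationary laws $\pi_p$ and $\pi_q$, and $K\triangleq K(q\|p)\in(0,\infty)$. For some finite function $g\ge0$ in $L^1(\pi_p+\pi_q)$,
$$|\log p(y|x)|\le g(x)+g(y).$$

*Remark.* This assumption is in force except in Sections IV and V, which do not need it. Positivity implies that $\pi_p$ and $\pi_q$ have positive densities and that both stationary chains are ergodic.

### B. The Donsker–Varadhan Rate

For a bounded continuous function $f\in C_b$, define the tilted kernel
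$$p_f(y|x)\triangleq p(y|x)e^{f(y)}/Pe^f(x).$$
The Donsker–Varadhan rate of a finite measure $\mu$ is
$$I(\mu)\triangleq\sup_{f\in C_b}\int\big(f-\log Pe^f\big)\,d\mu .$$
We use the following duality. It applies because $P$ is Feller, by Scheffé's lemma.

**Lemma II.2** (Donsker and Varadhan [17, Sec. 2])**.** *For a Feller kernel $P$ and a probability measure $\mu$,*
$$I(\mu)=\inf\{D(\Gamma\|\mu\otimes P):\ \Gamma\text{ has both marginals equal to }\mu\}.$$

For $\theta,t\ge0$, define
$$J(\theta,t)\triangleq\inf_{f\in C_b}\big\{\theta K(p\|p_f)+tK(q\|p_f)\big\}=tK-I(\theta\pi_p+t\pi_q).\tag{1}$$
The second equality follows from stationarity and $\log(p_f/p)=f(y)-\log Pe^f(x)$. Below, $\theta$ and $t$ are the numbers of pre- and post-change transitions in units of $\log\gamma$. We also set
$$K_0\triangleq K-I(\pi_q),\qquad J(\infty,t)\triangleq tK.$$

**Lemma II.3.** *The function $J$ is concave and nondecreasing in each argument, and*
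$$0\le tK_0=J(0,t)\le J(\theta,t)\le tK,\qquad\lim_{\theta\to\infty}J(\theta,t)=tK.$$

*Proof.* By (1), $J$ is an infimum of linear functions with nonnegative coefficients, and $f=0$ gives $tK$. This proves everything except the limit, which we call $J_\infty$. Choose $f_j$ with
$$jK(p\|p_{f_j})+tK(q\|p_{f_j})\le J_\infty+1/j.$$
Then $K(p\|p_{f_j})\to0$. By Pinsker's inequality, along a subsequence $p_{f_j}(\cdot|x)\to p(\cdot|x)$ in total variation for $\pi_p$-almost every $x$, hence for $\pi_q$-almost every $x$. Lower semicontinuity of $D$ and Fatou's lemma give $\liminf K(q\|p_{f_j})\ge K$ along this subsequence. Thus $J_\infty\ge tK$. ∎

If $K_0>0$, then $J(\theta,\cdot)$ increases continuously and strictly from $0$ to $\infty$. We define $\tau(\theta)$ by
$$J(\theta,\tau(\theta))=1.\tag{2}$$
The function $\tau$ is nonincreasing, with $\tau(0)=1/K_0$ and $\tau(\infty)=1/K$.

*Remark.* If $\pi_q=\pi_p$, then $I(\pi_q)=\sup_f\{-K(p\|p_f)\}=0$, so $K_0=K$. If the data are independent under both kernels, then $I(\pi_q)=D(\pi_q\|\pi_p)=K$, so $K_0=0$. Thus $K_0$ can be positive only for dependent data.

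## III. Change Point Model and In-Sample Procedures

Under $\mathbb P_\nu$ we have $X_0\sim\pi_p$, the first $\nu\ge0$ transitions follow $p$, and all later transitions follow $q$. The mean delay of a stopping time $T\geq 1$ is
$$\mathrm{MD}_\nu(T)\triangleq\mathbb E_\nu[T-\nu\mid T>\nu].$$

An *in-sample procedure* is a sequence of measurable maps. The $k$th map decides whether to stop at time $k$ from $X_0,\dots,X_k$, independent auxiliary randomness, and the table
$$\big\{(u,\nabla_yu,\nabla_y^2u)(X_i,X_j):0\le i,j\le k\big\}.\tag{3}$$
We write $T^u$ for the stopping time obtained with the table of $u$. The maps may be designed with full knowledge of $q$. For example, the rules of [4] with any fixed threshold and truncation level are in-sample.

The procedure has *level $\gamma$* if, for every $u\in\mathcal U$ and every initial law, the chain with kernel $p_u$ satisfies
$$\mathbb P(T^u=k)\le1/\gamma\quad\text{for all }k.\tag{4}$$
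This implies $\mathbb P(T^u>k)\ge1-k/\gamma$, and hence $\mathbb E[T^u]\ge\gamma/2$.

*Remark.* Requiring (4) for every $u$ expresses that the procedure needs no calibration to the model. A constraint on $\mathbb E[T^u]$ alone would be too weak, since any rule can meet it by refusing, with small probability, ever to stop.

## IV. Rearrangement-Based Change Detection

### A. The Window Statistic

Fix finite Borel partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbb R^d$ that together generate the Borel sets. Each strictly refines the previous one, $\mathcal A_1$ has at least two cells, and all cells have positive volume. For example, $\mathcal A_\ell$ may consist of the dyadic cubes of side $2^{-\ell}$ in $[-\ell,\ell)^d$ and the complement of their union.

Consider a window $x=(x_0,\dots,x_{n+1})$ and a partition $\mathcal A_\ell=\{A_1,\dots,A_r\}$. The interior points define a word $w=(w_1,\dots,w_n)$ by $x_i\in A_{w_i}$. Let $n_a$ be the number of occurrences of the letter $a$.

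Let $\hat N$ be the $r\times r$ matrix counting the pairs $(w_i,w_{i+1})$, $1\le i<n$. Its row sums are $n_a-\mathbf 1\{a=w_n\}$ and its column sums are $n_a-\mathbf 1\{a=w_1\}$. For $0\le m<n$, split it as $\hat N^{\le m}+\hat N^{>m}$ according to whether $i\le m$. Define
$$\mathsf S(N)\triangleq\sum_a\log\frac{(\sum_cN_{ac})!}{\prod_cN_{ac}!},\qquad s(w)\triangleq\min_m\big\{\mathsf S(\hat N^{\le m})+\mathsf S(\hat N^{>m})\big\}.$$

Let $\mathcal N$ be the set of matrices with positive integer entries and the same row and column sums as $\hat N$. If $\mathcal N$ is empty, put $\Lambda_\ell(x)=-\infty$. Otherwise $n>r^2$ and every $n_a\ge2$, and we define the following averages over interior indices.

- $\bar u_{ac}$ is the average of $u(x_i,x_j)$ over $i\ne j$ with $w_i=a$ and $w_j=c$.
- $\bar u_\partial$ is the average of $u(x_0,x_j)$ over $w_j=w_1$, plus the average of $u(x_i,x_{n+1})$ over $w_i=w_n$.

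With $W(x)\triangleq\sum_{i=0}^nu(x_i,x_{i+1})$, set
$$F^*\triangleq\bar u_\partial+\max_{N\in\mathcal N}\Big\{\mathsf S(N)+\sum_{a,c}N_{ac}\bar u_{ac}\Big\},\qquad\hat F\triangleq W(x)+s(w),$$
$$\Lambda_\ell(x)\triangleq F^*-\hat F-4r^2\log n.\tag{5}$$

Both $F^*$ and $\hat F$ add a log-weight to an entropy. The statistic is large when the model strongly prefers some other pattern of transitions among the same states.

Adding $h(x)+f(y)$ to $u(x,y)$ adds $\sum_{i=0}^nh(x_i)+\sum_{i=1}^{n+1}f(x_i)$ to both $F^*$ and $\hat F$. In particular, $\Lambda_\ell$ depends only on the conditional score, and not on the choice of potential.

### B. The Stopping Rule

For a threshold $b>0$, define
$$T(b)\triangleq\inf\Big\{k:\ \max_\ell\ \max_{1\le n\le\min(b^2,\,k-1)}\Lambda_\ell(X_{k-n-1},\dots,X_k)\ge b\Big\}.\tag{6}$$

Only partitions with $r<b$ contribute. Since the row sums are fixed, the maximization over $\mathcal N$ is an integer transportation problem with separable convex costs $\log N_{ac}!-N_{ac}\bar u_{ac}$. It is solved by minimum-cost flow. Each observation therefore requires $O(b^2)$ new values of $u$ and a number of arithmetic operations polynomial in $b$.

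## V. False Alarm Analysis

### A. Counting Rearrangements

For a permutation $\sigma$ of $\{1,\dots,n\}$, let $x^\sigma=(x_0,x_{\sigma(1)},\dots,x_{\sigma(n)},x_{n+1})$, and put $H(x)\triangleq\sum_\sigma e^{W(x^\sigma)}$. The next proof uses the last-exit construction behind the BEST theorem and Whittle's formula [18], [19].

**Lemma V.1.** *If $\mathcal N\ne\emptyset$, then $H(x)\ge n^{-r}e^{F^*}\prod_an_a!$.*

*Proof.* Fix $N\in\mathcal N$ and put $z=w_n$. For each letter $a$, write an ordered list containing $N_{ac}$ copies of each letter $c$. Require the list of every $a\ne z$ to end with $z$. The number of such systems of lists is
$$e^{\mathsf S(N)}\prod_{a\ne z}\frac{N_{az}}{n_a}\ge n^{-r}e^{\mathsf S(N)}.$$

Start at $w_1$, and always move to the first unused entry in the list of the current letter. The column sums allow at most $n_a$ visits to $a$. For $a\ne z$ the list has $n_a$ entries, so the walk cannot end at $a$. It therefore ends at its $n_z$th visit to $z$, when every entry equal to $z$ has been used. These entries include the last entry of every other list, so all lists are exhausted.

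The result is a word from $w_1$ to $w_n$ with count matrix $N$. Different systems give different words.

Each word is realized by $\prod_an_a!$ permutations, which assign the points of each cell to the positions of its letter. The average of $W(x^\sigma)$ over these permutations is $\bar u_\partial+\sum N_{ac}\bar u_{ac}$. Apply Jensen's inequality for each word, sum over the words, and maximize over $N$. ∎

### B. A Bound for Every Kernel

**Lemma V.2.** *Let $X_0,\dots,X_{n+1}$ follow $p_u$, with any initial law. Let $\mathcal G_n$ be generated by $X_0$, $X_{n+1}$ and the unordered collection $\{X_1,\dots,X_n\}$. Then*
$$\mathbb E[e^{\Lambda_\ell}\mid\mathcal G_n]\le n^{-2r}.$$

*Proof.* We may assume $n>r^2$. Group all pairs $(w,m)$ by the triple $(w_1,\hat N^{\le m},\hat N^{>m})$, which determines $m$. There are at most $rn^{2r^2}$ groups. A word is determined by its first letter and the lists of successors of each letter in the two segments. Hence a group has at most $\exp\{\mathsf S(\hat N^{\le m})+\mathsf S(\hat N^{>m})\}$ members.

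It follows that $\sum_we^{-s(w)}\le rn^{2r^2}$. The function $\kappa(x)\triangleq e^{-s(w)}/\prod_an_a!$ therefore satisfies
$$\sum_\sigma\kappa(x^\sigma)\le rn^{2r^2}.\tag{7}$$
By (5) and Lemma V.1, every window satisfies
$$e^{\Lambda_\ell(x)}\le n^{r-4r^2}\kappa(x)H(x)e^{-W(x)}.\tag{8}$$

Given $x_0$, the path has density $e^{W(x)}/\prod_{i=0}^nZ_u(x_i)$. Both the denominator and $H$ are invariant under $x\mapsto x^\sigma$. By (7) and (8),
$$\mathbb E[e^{\Lambda_\ell}\mid\mathcal G_n]=\sum_\sigma\frac{e^{W(X^\sigma)}}{H(X)}e^{\Lambda_\ell(X^\sigma)}\le rn^{r-2r^2}\le n^{-2r}.$$
The last step uses $2\le r\le n$. ∎

**Theorem V.3 (False Alarm Bound).** *The procedure $T(\log\gamma)$ has level $\gamma$. In particular, its mean time to false alarm is at least $\gamma/2$ for every $u\in\mathcal U$ and every initial law.*

*Proof.* Lemma V.2 applies to each window ending at time $k$, and distinct partitions have distinct sizes $r$. Markov's inequality and a union bound give
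$$\mathbb P(T(b)=k)\le e^{-b}\sum_{r\ge2}\sum_{n\ge5}n^{-2r}\le e^{-b}.\qquad∎$$

*Remark.* The proof is unchanged if $dy$ is replaced by any unknown $\sigma$-finite measure. The bound therefore survives any error in the potential of the form $h(x)+f(y)$. If a learned potential has a further error bounded by $\epsilon$, subtracting $2\epsilon(n+1)$ from (5) restores the bound.

## VI. Detection Delay Analysis

### A. Growth of the Window Statistic

Let $(Y_i)_{i\in\mathbb Z}$ be a stationary $p$-chain for $i\le0$ that continues as a $q$-chain from time $0$.

**Lemma VI.1.** *Let $0\le\theta<\infty$, $t>0$ and $\epsilon>0$. There is an $\ell$ such that, almost surely,*
$$\liminf_{b\to\infty}\frac1b\Lambda_\ell\big(Y_{-\lfloor\theta b\rfloor},\dots,Y_{\lfloor tb\rfloor}\big)\ge J(\theta,t)-\epsilon.$$

*Proof.* By the invariance noted after (5), we may take $u(x,y)=\log p(y|x)$. Denote the window by $x_0,\dots,x_{n+1}$, so that $n/b\to\theta+t$. Put $\Gamma_p=\pi_p\otimes P$, $\Gamma_q=\pi_q\otimes Q$, and
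$$\alpha=\frac{\theta}{\theta+t},\qquad\mu=\alpha\pi_p+(1-\alpha)\pi_q,\qquad\bar\Gamma=\alpha\Gamma_p+(1-\alpha)\Gamma_q.$$
Terms with coefficient $\alpha$ are omitted when $\alpha=0$.

The law of $(Y_i)_{i\ge0}$ is equivalent to that of the stationary $q$-chain, so the ergodic theorem applies on both sides of time $0$. Averages over states converge to integrals against $\mu$, and averages over transitions converge to integrals against $\bar\Gamma$.

Write $\mu_a=\mu(A_a)>0$ and $h_\ell=-\sum_a\mu_a\log\mu_a$. Let $D_\ell$ denote relative entropy restricted to the partition $\mathcal A_\ell\times\mathcal A_\ell$.

*Step 1: Cell averages.* For each $\delta>0$ there are a finite sum $\tilde u$ of products $\varphi_1(x)\varphi_2(y)$ of bounded functions and a function $\xi\ge0$ such that
$$|u-\tilde u|(x,y)\le\xi(x)+\xi(y),\qquad\int\xi\,d\mu\le\delta.\tag{9}$$
Indeed, choose $M$ with $\int(g-M)^+d\mu\le\delta/3$ and a compact set $C$ with $2M\mu(C^c)\le\delta/3$. On $C\times C$ let $\tilde u$ be a polynomial within $\delta/3$ of $u$, and let it vanish elsewhere. Then take $\xi=(g-M)^++2M\mathbf 1_{C^c}+\delta/3$.

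For fixed $\ell$ it follows that, almost surely,
$$\bar u_{ac}\to u_{ac}\triangleq\frac1{\mu_a\mu_c}\int_{A_a\times A_c}u\,d(\mu\otimes\mu).$$
For a bounded product this is the ergodic theorem, the omitted diagonal being negligible. By (9), the remainder contributes at most $\delta/\mu_a+\delta/\mu_c$ to either side in the limit. Also $\bar u_\partial/n\to0$, because the ergodic averages of $g$ converge.

Now let $\Gamma$ have both marginals $\mu$, and put $G_{ac}=\Gamma(A_a\times A_c)$. Then
$$\sum_{a,c}G_{ac}u_{ac}\to\int u\,d\Gamma\qquad(\ell\to\infty).\tag{10}$$
For a bounded product, the left side equals $\int\mathbb E_\mu[\varphi_1|\mathcal A_\ell](x)\,\mathbb E_\mu[\varphi_2|\mathcal A_\ell](y)\,d\Gamma$, and martingale convergence applies. The remainder contributes at most $2\delta$ to either side. This is the block approximation used in entropic transport [20].

*Step 2: The best rearrangement.* Suppose first that all $G_{ac}>0$. Set $N_{ac}=\lfloor nG_{ac}\rfloor$ for $a,c<r$, and complete the last row and column so that the sums agree with those of $\hat N$. Then $N/n\to G$, so eventually $N\in\mathcal N$. Stirling's formula gives
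$$\frac{\mathsf S(N)}n\to-\sum_{a,c}G_{ac}\log\frac{G_{ac}}{\mu_a}=h_\ell-D_\ell(\Gamma\|\mu\otimes\mu).$$
Hence
$$\liminf\frac{F^*}n\ge h_\ell-D_\ell(\Gamma\|\mu\otimes\mu)+\sum_{a,c}G_{ac}u_{ac}.\tag{11}$$
The right side is continuous in $G$. Mixing $\Gamma$ with a vanishing amount of $\mu\otimes\mu$ removes the positivity restriction.

*Step 3: The observed order.* Take the split $m$ at the change. The ergodic theorem and Stirling's formula, applied to each segment, give
$$\limsup\frac{\hat F}n\le\int u\,d\bar\Gamma+h_\ell-\alpha D_\ell(\Gamma_p\|\pi_p\otimes\mu)-(1-\alpha)D_\ell(\Gamma_q\|\pi_q\otimes\mu).\tag{12}$$

*Step 4: Refining the partition.* We first check that $\log\mu\in L^1(\mu)$. For the negative part, $\mu\log(1/\mu)\le g\mu+e^{-g}$, and $e^{-g(y)}\le e^{g(0)}p(y|0)$ is Lebesgue integrable. For the positive part, stationarity and the convexity of $z\log^+z$ give
$$\int\log^+\!\mu\,d\mu\le\alpha\int\log^+\!p\,d\Gamma_p+(1-\alpha)\int\log^+\!q\,d\Gamma_q.$$
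This is finite because $\log q=\log(q/p)+u$ and $K<\infty$.

Put $\eta=\int\log\mu\,d\mu$, and assume $D(\Gamma\|\mu\otimes P)<\infty$. Expanding the logarithms yields
$$\int u\,d\Gamma-D(\Gamma\|\mu\otimes\mu)=\eta-D(\Gamma\|\mu\otimes P),$$
$$\alpha D(\Gamma_p\|\pi_p\otimes\mu)+(1-\alpha)D(\Gamma_q\|\pi_q\otimes\mu)-\int u\,d\bar\Gamma=(1-\alpha)K-\eta.$$

Subtract (12) from (11). The terms $h_\ell$ cancel and the penalty in (5) is $o(n)$, so we obtain a deterministic lower bound on $\liminf\Lambda_\ell/n$. Relative entropy satisfies $D_\ell\uparrow D$ along a generating sequence of partitions. By (10) and the last two identities, our lower bound converges as $\ell\to\infty$ to
$$(1-\alpha)K-D(\Gamma\|\mu\otimes P).$$
By Lemma II.2, $\Gamma$ can be chosen to make this arbitrarily close to
$$(1-\alpha)K-I(\mu)=J(\theta,t)/(\theta+t).$$
Multiplying by $n/b$ completes the proof. ∎

### B. The Delay Bound

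To pass from probability to expectation, we use the condition
$$\beta(j)\triangleq\int\|Q^j(x,\cdot)-\pi_q\|_{\rm TV}\,(\pi_p+\pi_q)(dx)=O(j^{-4}).\tag{13}$$
It is weaker than the Doeblin condition of [4], and the procedure does not use it.

**Theorem VI.2 (Delay Upper Bound).** *Let $b=\log\gamma\to\infty$ and $\nu/b\to\theta\in[0,\infty]$.*

1. *If $J(\theta,t)>1$, then $\mathbb P_\nu(T(b)>\nu+tb)\to0$.*
2. *If $K_0>0$, (13) holds and $\nu\le\gamma/2$, then $\mathrm{MD}_\nu(T(b))\le(\tau(\theta)+o(1))\,b$.*

*Proof.* For part 1, Lemma II.3 provides a finite $\theta'$ with $J(\theta',t)>1$, where $\theta'=0$ if $\theta=0$ and $\theta'<\theta$ otherwise. For large $b$, rule (6) examines the window from time $\nu-\lfloor\theta'b\rfloor$ to time $\nu+\lfloor tb\rfloor$. This window has the law considered in Lemma VI.1. One of its statistics therefore exceeds $b$ with probability tending to one.

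For part 2, write $T=T(b)$ and $B=\lfloor2b/K_0\rfloor$. Say that a window of $B$ transitions *fails* if all its statistics $\Lambda_\ell$ are below $b$. Let $\epsilon_b$ be the failure probability for the stationary $q$-chain. Lemma VI.1 with $\theta=0$, together with the equivalence of $\pi_p$ and $\pi_q$, gives $\epsilon_b\to0$.

Place $j$ such windows after time $\nu$, each preceded by a gap of $jB$ transitions. Replacing the chain after the first gap by a stationary one costs at most $\beta(jB)$. For the stationary chain, the Markov property gives
$$\mathbb P(\text{first }i\text{ fail})\le\epsilon_b\,\mathbb P(\text{first }i-1\text{ fail})+\beta(jB).$$
Thus $\mathbb P_\nu(T-\nu>j(j+1)B)\le\epsilon_b^j+j\beta(jB)$. By (13),
$$\mathbb E_\nu(T-\nu-2B)^+\le\sum_{j\ge1}2(j+1)B\big(\epsilon_b^j+j\beta(jB)\big)=o(b).$$
For $t>\tau(\theta)$, it follows that
$$\mathbb E_\nu(T-\nu)^+\le tb\,\mathbb P_\nu(T>\nu)+2B\,\mathbb P_\nu(T>\nu+tb)+o(b).$$
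The middle term is $o(b)$ by part 1, and $\mathbb P_\nu(T>\nu)\ge1/2$ by Theorem V.3. Divide by this probability and let $t\downarrow\tau(\theta)$. ∎

### C. The Information in a Shuffled Trajectory

The same estimates identify the part of $K$ that the procedure discards.

**Corollary VI.3.** *Let $R_n$ be the likelihood ratio of $\mathbb P_0$ to $\mathbb P_\infty$ on $\mathcal G_n$. Then $n^{-1}\log R_n\to I(\pi_q)$ in $\mathbb P_0$-probability.*

*Proof.* For $f\in C_b$, the variable $M_n=\prod_{i=0}^ne^{f(X_{i+1})}/Pe^f(X_i)$ is $\mathcal G_n$-measurable. Hence $\mathbb E_0[M_n/R_n]=\mathbb E_\infty M_n=1$, and $\log R_n\ge\log M_n-O_{\mathbb P}(1)$. The ergodic theorem and a supremum over $f$ give the lower bound.

Let $L_n$ be the likelihood ratio of the ordered path $X_0,\dots,X_{n+1}$. Lemma V.2 gives
$$\mathbb E_0[e^{\Lambda_\ell}R_n/L_n]=\mathbb E_\infty[e^{\Lambda_\ell}R_n]\le1.$$
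Hence $\log R_n\le\log L_n-\Lambda_\ell+O_{\mathbb P}(1)$. Since $n^{-1}\log L_n\to K$, Lemma VI.1 with $\theta=0$ gives the upper bound $K-K_0=I(\pi_q)$. ∎

## VII. Lower Bound and Optimality

### A. Validity Under Tilted Kernels

The table (3) distinguishes $u(x,y)$ from $u(x,y)+f(y)$, whereas our procedure does not. One might hope to gain from this extra information. The next lemma shows that (4) prevents any first-order gain. Its proof imitates a tilt by deleting small random pieces of the state space, which leaves the table unchanged. Random perturbations are used in a similar spirit in distribution-free impossibility results such as [21].

Let $\tilde{\mathbb P}_f$ be the law of the chain with kernel $p_f$ and initial density proportional to $e^f\pi_p$.

**Lemma VII.1.** *If an in-sample procedure has level $\gamma$, then $\tilde{\mathbb P}_f(T^u=k)\le1/\gamma$ for all $f\in C_b$ and all $k$. Here $T^u$ uses the table of the untilted potential $u$.*

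*Proof.* Subtracting a constant, we may assume $f\le0$. Consider the open dyadic cubes of side $\delta$. Keep each independently with probability equal to the value of $e^f$ at its center. Let $\chi$ be the indicator of the union of the kept cubes, which is almost surely nonempty.

Fix this selection. Choose a smooth $\zeta\ge0$ that is positive exactly on the discarded cubes, and put
$$u_j(x,y)=u(x,y)-j\zeta(y).$$
Then $u_j\in\mathcal U$, and its kernel is $p(y|x)e^{-j\zeta(y)}/Pe^{-j\zeta}(x)$. On a path that stays in the kept cubes, the tables of $u_j$ and $u$ coincide.

Let $\omega(x)$ be the probability, over the auxiliary randomness, that $T^u=k$ on the path $x=(x_0,\dots,x_k)$. Apply (4) to $u_j$ with initial density $\chi\pi_p/\pi_p(\chi)$, and retain only paths in the kept cubes. As $j\to\infty$ we have $Pe^{-j\zeta}\downarrow P\chi$, so monotone convergence gives
$$\int\omega(x)\,\pi_p(x_0)\prod_{i=1}^kp(x_i|x_{i-1})\ \frac{\prod_{i=0}^k\chi(x_i)}{\pi_p(\chi)\prod_{i=0}^{k-1}P\chi(x_i)}\,dx\le\frac1\gamma.\tag{14}$$

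The function $\omega$ does not depend on $\chi$. Average (14) over $\chi$ and let $\delta\to0$. For almost every $x$, the points $x_i$ eventually lie in distinct cubes. The numerator of the fraction is then an indicator whose mean tends to $\prod_{i=0}^ke^{f(x_i)}$.

Each factor of the denominator is a weighted sum of independent Bernoulli variables. Its mean tends to $\pi_p(e^f)$ or $Pe^f(x_i)$ by bounded convergence. Its variance is at most the largest mass of a single cube, which tends to zero by absolute continuity. The denominator therefore converges in probability to a positive constant. Consequently, the lower limit of the expected fraction is at least
$$\frac{\prod_{i=0}^ke^{f(x_i)}}{\pi_p(e^f)\prod_{i=0}^{k-1}Pe^f(x_i)}.$$
Fatou's lemma now turns (14) into $\tilde{\mathbb P}_f(T^u=k)\le1/\gamma$. ∎

### B. The Optimal Delay

**Theorem VII.2 (Delay Lower Bound).** *Let $b=\log\gamma\to\infty$ and $\nu/b\to\theta\in[0,\infty]$. If $J(\theta,t)<1$, then*
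$$\mathbb P_\nu(\nu<T^u\le\nu+tb)\to0$$
*uniformly over in-sample procedures of level $\gamma$.*

*Proof.* We use the change-of-measure argument of [2]. If $\theta<\infty$, choose $f$ by (1) so that
$$J_f\triangleq\theta K(p\|p_f)+tK(q\|p_f)<1.$$
If $\theta=\infty$, take $f=0$ and $J_f=tK<1$.

Let $L$ be the likelihood ratio of $\mathbb P_\nu$ to $\tilde{\mathbb P}_f$ on the observations up to time $\nu+\lfloor tb\rfloor$. The ergodic theorem gives $b^{-1}\log L\to J_f$ in $\mathbb P_\nu$-probability. For $J_f<c<1$, Lemma VII.1 yields
$$\mathbb P_\nu(\nu<T^u\le\nu+tb)\le e^{cb}\,\frac{tb}{\gamma}+\mathbb P_\nu(\log L>cb)\to0.\qquad∎$$

For $\theta=\infty$, the proof uses the false alarm constraint only under $p$. That case therefore also covers procedures that know both normalized kernels.

**Theorem VII.3 (Optimal Delay).** *Suppose that $K_0>0$ and (13) holds, and let $\mathcal C_\gamma$ be the class of in-sample procedures of level $\gamma$. If $\gamma\to\infty$, $\nu\le\gamma/2$ and $\nu/\log\gamma\to\theta\in[0,\infty]$, then*
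$$\inf_{T\in\mathcal C_\gamma}\mathrm{MD}_\nu(T)\sim\mathrm{MD}_\nu\big(T(\log\gamma)\big)\sim\tau(\theta)\log\gamma .$$
*Moreover,*
$$\inf_{T\in\mathcal C_\gamma}\ \max_{\nu\le\gamma/2}\mathrm{MD}_\nu(T)\sim\frac{\log\gamma}{K-I(\pi_q)},$$
*and $T(\log\gamma)$ attains this limit.*

*Proof.* Every $T\in\mathcal C_\gamma$ has $\mathbb P_\nu(T>\nu)\ge1/2$. Theorem VII.2 then gives $\mathrm{MD}_\nu(T)\ge(1-o(1))\,t\log\gamma$ for each $t<\tau(\theta)$. Theorems V.3 and VI.2 give the matching upper bound.

For the second claim, $\nu=0$ gives the lower bound. For the upper bound, take a worst change time for $T(\log\gamma)$. Every subsequence has a further subsequence along which $\nu/\log\gamma$ converges to some $\theta\in[0,\infty]$. The first claim and $\tau(\theta)\le1/K_0$ finish the proof. ∎

*Remark.* If $K_0=0$, Theorems VI.2(1) and VII.2 still apply. A change at time $o(\log\gamma)$ cannot be detected within $O(\log\gamma)$ steps by any procedure in $\mathcal C_\gamma$. A change with $\log\gamma\ll\nu\le\gamma/2$ is detected by (6) with delay asymptotic to $\log\gamma/K$, in probability given no earlier alarm.

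## VIII. Example: Gaussian Transition Kernels

Let $d=1$, $|a_0|,|a_1|<1$, and
$$p(\cdot|x)=\mathrm N(a_0x,\sigma_0^2),\qquad q(\cdot|x)=\mathrm N\big(\Delta+a_1(x-\Delta),\sigma_1^2\big).$$
Assumption II.1 holds with a quadratic $g$, and $\beta(j)$ decays geometrically. Doeblin's condition fails when the autoregressive coefficient is nonzero. We have $\pi_q=\mathrm N(\Delta,v)$ with $v=\sigma_1^2/(1-a_1^2)$, and
$$K=\frac12\left[\frac{\sigma_1^2}{\sigma_0^2}-1-\log\frac{\sigma_1^2}{\sigma_0^2}+\frac{(a_1-a_0)^2v+(1-a_0)^2\Delta^2}{\sigma_0^2}\right].$$

Let $\Gamma_*$ be the bivariate Gaussian law with both marginals $\pi_q$ and with correlation $\rho\in(-1,1)$ given by
$$\frac{\rho}{1-\rho^2}=\frac{a_0v}{\sigma_0^2}.$$
The log-densities of $\Gamma_*$ and $\pi_q\otimes P$ have the same $xy$ coefficient. Hence $D(\Gamma\|\pi_q\otimes P)$ equals $D(\Gamma\|\Gamma_*)$ plus a constant, for all $\Gamma$ with these marginals. By Lemma II.2 the constant is $I(\pi_q)$. Taking $\Gamma=\pi_q\otimes Q$ gives
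$$K_0=\frac12\log\frac{1-\rho^2}{1-a_1^2}+\frac{\rho(\rho-a_1)}{1-\rho^2}.$$

The table evaluates these formulas for $a_0=0.7$ and $\sigma_0=0.3$.

| $a_1$ | $\sigma_1$ | $\Delta$ | $K$ (late change) | $K_0$ (early change) |
|---|---|---|---|---|
| −0.7 | 0.3 | 0 | 1.922 | 1.922 |
| 0.4 | 0.5 | 0 | 0.527 | 0.503 |
| 0.4 | 0.5 | 1 | 1.027 | 0.503 |
| 0.7 | 0.3 | 1 | 0.500 | 0 |

In the first row the stationary law is unchanged, and the normalizer costs nothing. In the last row only the level changes, and detection depends entirely on having observed the chain before the change.

## IX. Conclusion

We determined the first-order cost of leaving a Markov kernel unnormalized when it is evaluated only at observed states. For an early change, the information rate falls by exactly the Donsker–Varadhan rate of the new stationary law. The loss disappears according to (1) and (2) as pre-change observations accumulate. One calibration-free rule is optimal throughout this range.

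The false alarm bound holds at every threshold. The delay results are asymptotic with the kernels and the dimension fixed. The partition required in Lemma VI.1 may be very large in high dimension, and we make no finite-threshold delay claim there.
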